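# Sampled scenario trees for multistage robust convex programs: A violation bound almost linear in the horizon

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dabbene, Maggioni and Pflug approximate a multistage robust program by a tree in which all nodes of a stage share the same sampled successors. Their violation bound calls for sample sizes that are doubly exponential in the horizon $H$. We consider convex programs with bounded $n$-dimensional decisions and independently sampled stages. We prove that $\tilde O\big(n^2(H+n+\ln(1/\beta))/\epsilon\big)$ samples per stage give the following guarantee: with confidence $1-\beta$, some non-anticipative policy satisfies all constraints with probability at least $1-\epsilon$, at a cost not exceeding the value of the tree. A first-stage decision with this reliability, costing at most the robust optimum, is obtained from $(n+1)^2+1$ such trees. The later decisions of the policy use the sampling distribution. No decision rules, recourse conditions or Lipschitz constants are involved. Conversely, for $n\ge6$, $H\ge1+3\ln n$ and $\epsilon\le1/5$, every method that learns the uncertainty only through samples needs $\Omega(nH/\epsilon)$ sample paths for such a guarantee at no more than the robust cost.

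## 1. Multistage robust convex programs

Decisions and observations alternate as $x_1,\xi_1,x_2,\dots,\xi_H,x_{H+1}$. A *policy* is non-anticipative, that is, $x_{t+1}$ is a function of $\underline\xi_t=(\xi_1,\dots,\xi_t)$. We study

$$
\begin{aligned}
\mathrm{RO}_{H+1}:\quad \min\ & c^\top x_1\\
\text{s.t. }& x_1\in\mathbb X_1,\\
&\big(x_t(\underline\xi_{t-1}),\,x_{t+1}(\underline\xi_t)\big)\in C_t(\underline\xi_t)\quad\text{for all }\underline\xi_t\in\Xi_1\times\dots\times\Xi_t,\quad t=1,\dots,H .
\end{aligned}
$$

The following assumptions hold throughout.

- The set $\mathbb X\subset\mathbb R^n$ is compact and convex. The sets $\mathbb X_1\subseteq\mathbb X$ and $C_t(\underline\xi_t)\subseteq\mathbb X\times\mathbb X$ are closed and convex.
- Each $\Xi_t$ is a Borel subset of a Euclidean space, and each map $C_t$ has a Borel graph.
- Each $\Xi_t$ carries an arbitrary probability measure $\mathbb P_t$. All parameters and samples are drawn independently from these measures.

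We write $v(\cdot)$ for optimal values, with $v=+\infty$ in case of infeasibility, and put

$$
d:=n+1,\qquad \ell:=\ln(4d^3).
$$

Bounded convex stage costs are included by adding the remaining budget as one more coordinate. The initial budget enters the objective, each stage subtracts its cost, and the final budget must be nonnegative. This covers the linear programs of Dabbene, Maggioni and Pflug (2019) when decisions and costs are bounded. Since $C_t$ may depend on the whole history, it also covers dependent processes written as functions of independent innovations $\xi_t$.

## 2. Replacing the uncertainty sets by a sampled tree

Draw a sample $S_t=(\xi_t^{(1)},\dots,\xi_t^{(N)})$ for each stage. The tree $\hat{\mathcal T}^N$ is obtained by giving every node of stage $t$ the successors $S_t$. It has $N^H$ leaves but uses only $N$ sample paths. The tree problem keeps only the constraints along its branches, so

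$$
v(\hat{\mathcal T}^N)\le v(\mathrm{RO}_{H+1}).
$$

The question is how optimistic the left side can be.

For static programs the answer goes back to Calafiore and Campi (2005), and its sharp form is due to Campi and Garatti (2008) and Calafiore (2010). With $O((n+\ln(1/\beta))/\epsilon)$ samples and confidence $1-\beta$, the sampled solution violates a new constraint with probability at most $\epsilon$. These results, and recent refinements such as Calafiore (2026), rest on counting the samples that determine the solution.

There are several multistage extensions.

- Vayanos, Kuhn and Rustem (2012) restrict the policy to a finitely parametrized family of decision rules.
- Maggioni, Bertocchi, Dabbene and Tempo (2016) sample whole paths and obtain a bound independent of $H$. For atomless distributions their paths separate at the first stage, so the later sampled decisions can anticipate the future.
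- If every node draws its own successors, the static theory applies node by node, but about $N^H$ draws are needed.
- Dabbene, Maggioni and Pflug (2019) work with $\hat{\mathcal T}^N$, which keeps full adaptivity and non-anticipativity; see also Maggioni, Dabbene and Pflug (2025).

The last authors allow a different size $N_t$ at each stage and study the probability $V_t(\hat{\mathcal T})$ that one more sample at stage $t$ raises the optimal value. They bound $\mathbb P\{V_t(\hat{\mathcal T})>\epsilon\}$ by

$$
\bar N_{t-1}\,B(N_t,\ \epsilon/\bar N_{t-1},\ n_t+1),\qquad \bar N_{t-1}=N_1\cdots N_{t-1}, \tag{1}
$$

where $B$ is the binomial tail of the static theory and $n_t=\dim x_t$. This is small only if $N_t$ is at least of order $\bar N_{t-1}/\epsilon$, so the sizes grow doubly exponentially. They point out that their bounds leave much room for improvement.

## 3. The violation probability of a first-stage decision

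We measure the error of the tree by what can be implemented on a new path. For $x\in\mathbb X_1$ define

$$
V(x):=\min\ \mathbb P\big\{(x_t,x_{t+1})\notin C_t(\underline\xi_t)\text{ for some }t\big\},
$$

where the minimum is over all Borel policies with $x_1=x$. For $H=1$ this is the violation probability of Calafiore and Campi. When there is a budget coordinate, exceeding the announced cost counts as a violation. The optimal value of the chance-constrained multistage program is

$$
v_\epsilon:=\min\{c^\top x:\ x\in\mathbb X_1,\ V(x)\le\epsilon\}.
$$

A *centerpoint* of $r$ points in $\mathbb R^n$ is a point such that every closed halfspace containing it contains at least $r/d$ of them. One always exists (Rado 1946).

**Theorem 1.** [Violation bound for the sampled tree] *Under the assumptions of Section 1, let $\epsilon,\beta\in(0,1)$ and*

$$
N\ \ge\ \frac{8d^2}{\epsilon}\Big[\big(H\lceil\log_2 2H\rceil+d\big)\ln(4d^3)+\ln\frac1\beta\Big]. \tag{2}
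$$

*(i) With probability at least $1-\beta$,*

$$
v_\epsilon\ \le\ v(\hat{\mathcal T}^N)\ \le\ v(\mathrm{RO}_{H+1}).
$$

*(ii) Suppose that $\mathrm{RO}_{H+1}$ is feasible. Solve $d^2+1$ independent trees separately, and let $\hat x$ be any centerpoint of their optimal first-stage decisions. Then $\hat x\in\mathbb X_1$ and $c^\top\hat x\le v(\mathrm{RO}_{H+1})$, and $V(\hat x)\le\epsilon$ with probability at least $1-\beta$.*

The bound does not involve the size of $\mathbb X$, the number of constraints or the dimension of the uncertainty. Up to the factor $\log H$, it depends on the horizon as the static bound for $nH$ variables would, although the tree problem has more than $N^H$ variables.

Part (i) can also be read as a statement about the formula $\exists x_1\forall\xi_1\exists x_2\forall\xi_2\cdots$. If small random subsystems are often solvable, then one strategy succeeds on most paths. With a single alternation, this is the type of conclusion given by the fractional Helly theorem of Katchalski and Liu (1979).

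No sampling method has a substantially better dependence on the horizon.

**Theorem 2.** [Lower bound for all sampling methods] *Let $n\ge6$, $H\ge1+3\ln n$ and $0<\epsilon\le1/5$. Consider any procedure, possibly randomized, that is given the constraint maps and $\mathbb P_1,\dots,\mathbb P_{H-1}$, but learns $(\Xi_H,\mathbb P_H)$ only through*

$$
N\le\frac{\lfloor n/6\rfloor\,(H-1)}{20\,\epsilon}
$$

*samples. There is a multistage robust linear program on which, with probability at least $2/5$, its output lies outside $[v_\epsilon,\ v(\mathrm{RO}_{H+1})]$.*

The cost of a decision as in Theorem 1(ii) lies in this interval. Hence Theorem 2 applies to both parts of Theorem 1.

## 4. An example illustrating the difficulty

Theorem 1 cannot be obtained by counting the samples that determine the solution of the tree. Let $M=2^{H-1}$. The parameters $\xi_1,\dots,\xi_{H-1}$ are fair bits that encode a number $i\in\{1,\dots,M\}$, and $\xi_H$ is uniform on $\{1,\dots,M\}$. For $I\subseteq\{1,\dots,M\}$ put $a_I=\sum_{j\in I}2^{-j}$.

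We first choose an amount $a$ of a resource and a number $w$, which is to be minimized. Before each bit is observed, the remaining resource is split into two parts, and the bit decides which part is kept. The last stage requires that

- at least $2^{-i}$ units remain if $\xi_H=i$, and
- $(a,w)\in\operatorname{conv}\{(a_I,a_I^2):\ I\ni\xi_H\}$.

Here $n=4$. Suppose that both bits occur in each of $S_1,\dots,S_{H-1}$, and let $I$ be the set of values in $S_H$. The tree forces $a\ge a_I$ and $w\ge a^2$, so its solution has $(a,w)=(a_I,a_I^2)$.

By strict convexity of the parabola, this point violates the second requirement for every $\xi_H\notin I$. Every such $\xi_H$ would also raise the optimal value. Thus both $V$ at the solution of the tree and $V_H(\hat{\mathcal T})$ are at least $1-N/2^{H-1}$.

So $V_H(\hat{\mathcal T})$ cannot be made small with polynomially many samples, and in Theorem 1(ii) the centerpoint cannot be replaced by the solution of a single tree. The value of a single tree is nevertheless reliable.

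## 5. Depth regions of the sampled feasible sets

We shall keep the decision *deep* with respect to the random set of decisions that are feasible for the remaining tree. One stage costs a factor $O(d^3)$ in depth, and its violation probability is controlled by the logarithm of the inverse depth. On its own, this would give a total of order $H^2/N$, since an early loss is charged at every later stage. We avoid this by assigning each loss to particular future stages, so that it is charged only $O(\log H)$ times.

Write $h$ for a history $\underline\xi_{t-1}$, and $h\xi$ for its extension by $\xi\in\Xi_t$. Put $C_t(h\xi)_x=\{y:(x,y)\in C_t(h\xi)\}$. The least violation probability from stage $t$ on satisfies $\Psi_{H+1}=0$ and

$$
\Psi_t(h,x)=\int\min_{y\in C_t(h\xi)_x}\Psi_{t+1}(h\xi,y)\ \mathbb P_t(d\xi), \tag{3}
$$

where an empty minimum equals $1$. In particular $V=\Psi_1$.

Let $\Omega_t$ be the space of the samples $(S_t,\dots,S_H)$, with $\Omega_{H+1}$ a single point. On $\Omega_t$ define random compact convex sets by $K_{H+1}=\mathbb X$ and

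$$
K_t(h)=\{x\in\mathbb X:\ C_t(h\xi)_x\cap K_{t+1}(h\xi)\ne\emptyset\ \text{ for all }\xi\in S_t\}.
$$

The feasible first-stage decisions of the tree form the set $\mathbb X_1\cap K_1$.

For measurability, recall that a Borel set with compact sections has a Borel projection. Moreover, a Borel function that is lower semicontinuous on these sections has a Borel minimizer (Brown and Purves 1973). By backward induction and Fatou's lemma, $K_t$ has a Borel graph, $\Psi_t$ is Borel and lower semicontinuous in $x$, and the minimum defining $V$ is attained.

A *capacity* on $\Omega_t$ is a monotone, finitely subadditive map $\kappa$ from events to $[0,1]$ with $\kappa(\emptyset)=0$. We also require that the capacity of a section of a Borel set is a Borel function of the parameter. All capacities constructed below have this property.

Let $\mathcal U$ be the countable family of open halfspaces with rational coefficients. Given $t,h,\kappa$ and $\alpha>0$, call $U\in\mathcal U$ *light* if $\kappa\{K_t(h)\cap U\ne\emptyset\}<\alpha$. The *depth region* is the compact convex set

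$$
L_t(h;\kappa,\alpha):=\mathbb X\setminus\bigcup\{U\in\mathcal U:\ U\text{ is light}\}.
$$

This adapts the halfspace depth of Tukey (1975) to random sets and capacities. The first lemma is the usual argument behind the centerpoint theorem.

**Lemma 3.** *A compact convex set $F\subseteq\mathbb X$ that misses $L_t(h;\kappa,\alpha)$ is covered by at most $d$ light halfspaces. In particular $\kappa\{K_t(h)\cap F\neq\emptyset\}<d\alpha$.*

*Proof.* We may assume $F\ne\emptyset$. The compact convex sets $F\setminus U$, with $U$ light, have empty intersection. By Helly's theorem, at most $d$ of them already do. The second claim follows by subadditivity. ∎

We also need a version of the static bound. Its proof is the argument of Calafiore and Campi, applied to groups of samples.

**Lemma 4.** *Let $F\subset\mathbb R^n$ be compact and convex, and let $0<\theta\le1$. Let $D_1,\dots,D_N$ be i.i.d. random closed convex sets with $\mathbb P\{z\notin D_1\}\ge\theta$ for all $z\in F$. Then*

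$$
\mathbb P\{F\cap D_1\cap\dots\cap D_N\ne\emptyset\}\le(2e)^de^{-N\theta/4}.
$$

*Proof.* Form $m=\lfloor N/\lceil1/\theta\rceil\rfloor\ge N\theta/2-1$ disjoint groups of $\lceil1/\theta\rceil$ sets, and let $D_1',\dots,D_m'$ be their intersections. Each $D_i'$ contains a given point of $F$ with probability at most $1/e$.

Suppose that $F\cap\bigcap_iD_i'$ is nonempty, and let $z$ be its lexicographically smallest point. Apply Helly's theorem to the sets $D_i'$ and the convex set of points of $F$ that precede $z$. It shows that $z$ is already the smallest point of $F\cap\bigcap_{i\in I}D_i'$ for some $I$ with $|I|\le n$. For fixed $I$, that point is independent of the other groups. The probability in question is therefore at most

$$
\sum_{j\le n}\binom mj e^{j-m}\le(2e)^ne^{-m}\sum_j\binom mj2^{-j}=(2e)^n\Big(\frac3{2e}\Big)^m\le(2e)^ne^{-m/2}.
$$

The lower bound on $m$ gives the claim. ∎

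Our capacities are built from the average value-at-risk (Rockafellar and Uryasev 2000), composed over stages as in Ruszczyński and Shapiro (2006). For $p\in\mathbb N_0$ and a nonnegative function $f$ of the sample of one stage, put

$$
\mathsf A_pf:=\sup\{\mathbb E[Zf]:\ 0\le Z\le e^p,\ \mathbb EZ=1\}=\inf_{a\ge0}\{a+e^p\,\mathbb E(f-a)_+\}.
$$

This functional is increasing in $f$ and in $p$, positively homogeneous and countably subadditive. It leaves constants unchanged, $\mathsf A_0=\mathbb E$, and

$$
\mathsf A_p\mathbf 1_E=\min\{1,\ e^p\,\mathbb P(E)\}. \tag{4}
$$

A *profile* for the stages $t,\dots,u-1$ is a vector $p=(p_t,\dots,p_{u-1})$ of nonnegative integers, and $|p|$ is the sum of its entries. Put

$$
\mathsf R_p:=\mathsf A_{p_t}\circ\dots\circ\mathsf A_{p_{u-1}},
$$

where $\mathsf A_{p_s}$ acts on the variable $S_s$.

A capacity $\kappa$ on $\Omega_u$ then induces a capacity $\mathsf R_p\kappa$ on $\Omega_t$. To evaluate it on an event, first apply $\kappa$ with $S_t,\dots,S_{u-1}$ held fixed, and then apply $\mathsf R_p$ to the resulting function. For $\lambda\ge1$, the map $\min\{1,\lambda\kappa\}$ is also a capacity.

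## 6. The violation probability at a single stage

**Lemma 5.** *Let $\kappa$ be a capacity on $\Omega_{t+1}$, let $p\in\mathbb N_0$, and let $x\in L_t(h;\mathsf A_p\kappa,1/d)$. Then the set*

$$
E=\{\xi\in\Xi_t:\ C_t(h\xi)_x\cap L_{t+1}(h\xi;\kappa,2e^{-\ell})=\emptyset\}
$$

*satisfies $\mathbb P_t(E)\le\frac{4d}N\big(p+\frac52d\big)$.*

*Proof.* Note that $2e^{-\ell}=1/(2d^3)$. For $\xi\in E$, Lemma 3 covers $C_t(h\xi)_x$ by at most $d$ light halfspaces. Take the first such cover in a fixed enumeration, so that the choice is measurable. Let $Q(\xi)$ be the part of $\mathbb X$ that it leaves uncovered, and put

$$
D(\xi)=\{z\in\mathbb X:\ C_t(h\xi)_z\cap Q(\xi)\ne\emptyset\},\qquad \mathcal B(\xi)=\{K_{t+1}(h\xi)\not\subseteq Q(\xi)\}\subseteq\Omega_{t+1}.
$$

For $\xi\notin E$ put $D(\xi)=\mathbb X$ and $\mathcal B(\xi)=\emptyset$. These sets have three properties:

- **(a)** $D(\xi)$ is compact and convex, it does not depend on the samples, and $x\notin D(\xi)$ for $\xi\in E$.
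- **(b)** $\kappa(\mathcal B(\xi))\le1/(2d^2)$.
- **(c)** If $\xi\in S_t$ and $\mathcal B(\xi)$ does not occur, then $K_t(h)\subseteq D(\xi)$.

Assume $\mathbb P_t(E)>0$ and fix $0<\theta<\mathbb P_t(E)/d$. The set

$$
G=\{z\in\mathbb X:\ \mathbb P_t\{z\notin D(\xi)\}\le\theta\}
$$

is compact by Fatou's lemma. By Carathéodory's theorem, each point of $\operatorname{conv}G$ lies outside $D(\xi)$ with probability at most $d\theta$. Hence $x\notin\operatorname{conv}G$ by (a). Choose $U\in\mathcal U$ with $x\in U$ and $\overline U\cap G=\emptyset$.

Let $\mathcal N$ be the event that $\overline U\cap\bigcap_{\xi\in S_t}D(\xi)\neq\emptyset$. It depends only on $S_t$. Lemma 4, with $F=\overline U\cap\mathbb X$, gives $\mathbb P(\mathcal N)\le(2e)^de^{-N\theta/4}$.

Fix $S_t\notin\mathcal N$. By Helly's theorem, there are at most $d$ elements $\xi$ of $S_t$ whose sets $D(\xi)$ have no common point in $\overline U$. By (c), $K_t(h)$ can meet $U$ only if one of their events $\mathcal B(\xi)$ occurs. By (b), it follows that for every $S_t$

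$$
\kappa\{K_t(h)\cap U\ne\emptyset\}\le\frac1{2d}+\mathbf 1_{\mathcal N}(S_t).
$$

Apply $\mathsf A_p$. Since $U$ contains $x$, it is not light for $(\mathsf A_p\kappa,1/d)$, and (4) yields

$$
\frac1d\le\frac1{2d}+e^p(2e)^de^{-N\theta/4}.
$$

Therefore $N\theta/4\le p+d\ln(2e)+\ln(2d)\le p+\frac52d$. Now let $\theta\uparrow\mathbb P_t(E)/d$. ∎

## 7. Distributing a loss of depth over future stages

The next lemma shows that an event of weight $e^{-k}$ obtains full weight after a small increase of the profile. The total increase over $T$ stages is $O(k+T)$, whereas raising every entry by $k$ would cost $kT$. The idea is akin to extracting a uniformly branching subtree from a large tree, as in Bourgain (2010).

**Lemma 6.** *Let $p$ be a profile for $T$ consecutive stages, and let $\mathcal E$ be an event depending on their samples. If $\mathsf R_p\mathbf 1_{\mathcal E}\ge e^{-k}$ with $k\ge0$, then there is $\delta\in\mathbb N_0^T$ with*

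$$
|\delta|\le2k+4T\qquad\text{and}\qquad\mathsf R_{p+\delta}\mathbf 1_{\mathcal E}=1 .
$$

*Proof.* We first show by induction on $T$ that every event $\mathcal E$ satisfies

$$
\mathsf R_p\mathbf 1_{\mathcal E}\le\sum_{\delta\in\mathbb N_0^T}e^{T-|\delta|}\ \mathbf 1\{\mathsf R_{p+\delta}\mathbf 1_{\mathcal E}=1\}. \tag{5}
$$

For $T=1$ we may assume $\mathbb P(\mathcal E)>0$. Take the least $\delta\in\mathbb N_0$ with $e^{p+\delta}\mathbb P(\mathcal E)\ge1$. By (4), $\mathsf A_{p+\delta}\mathbf 1_{\mathcal E}=1$ and $\mathsf A_p\mathbf 1_{\mathcal E}\le e^{1-\delta}$.

For $T>1$ write $p=(p_t,\tilde p)$. For $\tilde\delta\in\mathbb N_0^{T-1}$, let $E(\tilde\delta)$ be the set of samples $S_t$ at which $\mathsf R_{\tilde p+\tilde\delta}\mathbf 1_{\mathcal E}=1$. Use the induction hypothesis for each fixed $S_t$, then subadditivity of $\mathsf A_{p_t}$, and then the case $T=1$. This gives

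$$
\mathsf R_p\mathbf 1_{\mathcal E}\le\sum_{\tilde\delta}e^{T-1-|\tilde\delta|}\,\mathsf A_{p_t}\mathbf 1_{E(\tilde\delta)}\le\sum_{\delta_t,\tilde\delta}e^{T-\delta_t-|\tilde\delta|}\ \mathbf 1\{\mathsf A_{p_t+\delta_t}\mathbf 1_{E(\tilde\delta)}=1\}.
$$

By monotonicity, the condition in the last indicator implies $\mathsf R_{p+\delta}\mathbf 1_{\mathcal E}=1$ for $\delta=(\delta_t,\tilde\delta)$. This proves (5).

The terms of (5) with $|\delta|>2k+4T$ sum to at most

$$
e^{-k-T}\sum_{\delta}e^{-|\delta|/2}=e^{-k-T}\big(1-e^{-1/2}\big)^{-T}<e^{-k}.
$$

So one of the remaining terms is nonzero. ∎

Different halfspaces containing a given decision may need different increases $\delta$. By convexity, $d$ of these increases suffice for all of them.

**Lemma 7.** *Let $p$ be a profile for the stages $t,\dots,u-1$, let $T=u-t$, and let $\kappa$ be a capacity on $\Omega_u$. Let $k\ge0$ and $\kappa'=\min\{1,e^k\kappa\}$. For every $x\in L_t(h;\mathsf R_p\kappa,2e^{-k})$ there is a profile $p'$ with*

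$$
|p'|\le|p|+d(2k+4T)\qquad\text{and}\qquad x\in L_t(h;\mathsf R_{p'}\kappa',1/d).
$$

*Proof.* For each of the finitely many $\delta\in\mathbb N_0^T$ with $|\delta|\le2k+4T$, put $L^\delta=L_t(h;\mathsf R_{p+\delta}\kappa',1/d)$.

Let $U\in\mathcal U$ contain $x$. Consider $f=\kappa\{K_t(h)\cap U\ne\emptyset\}$ as a function of $S_t,\dots,S_{u-1}$, and put $\mathcal E=\{f\ge e^{-k}\}$. Since $\mathsf R_pf\ge2e^{-k}$ and $f\le e^{-k}+\mathbf 1_{\mathcal E}$, we have $\mathsf R_p\mathbf 1_{\mathcal E}\ge e^{-k}$. Take $\delta$ from Lemma 6. As $\min\{1,e^kf\}\ge\mathbf 1_{\mathcal E}$, we obtain

$$
(\mathsf R_{p+\delta}\kappa')\{K_t(h)\cap U\neq\emptyset\}=1 .
$$

By Lemma 3, $\overline U\cap\mathbb X$ meets $L^\delta$.

Thus the closure of every $U\in\mathcal U$ containing $x$ meets the compact set $\bigcup_\delta L^\delta$. By strict separation, $x$ lies in the convex hull of this set. By Carathéodory's theorem, $x$ lies in the convex hull of $d$ regions $L^{\delta^1},\dots,L^{\delta^d}$.

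Put $p'=p+\delta^1+\dots+\delta^d$. Depth regions grow with the profile, so the convex set $L_t(h;\mathsf R_{p'}\kappa',1/d)$ contains these $d$ regions. Hence it contains $x$. ∎

## 8. The violation probability over many stages

We now halve the horizon recursively and use Lemma 7 at each midpoint. Put

$$
\varphi(T):=\tfrac52dT+2d\ell\,T\lceil\log_2T\rceil .
$$

**Proposition 8.** *Let $p$ be a profile for the stages $t,\dots,u-1$, let $T=u-t\geq1$, and let $\kappa$ be a capacity on $\Omega_u$. Suppose that $\rho\ge0$ satisfies*

$$
\Psi_u(h',y)\le\rho\quad\text{for all histories }h'\text{ and all }y\in L_u(h';\kappa,2e^{-\ell T}).
$$

*Then*

$$
\Psi_t(h,x)\le\rho+\frac{4d}N\big(|p|+\varphi(T)\big)\quad\text{for all histories }h\text{ and all }x\in L_t(h;\mathsf R_p\kappa,1/d).
$$

*Proof.* We use induction on $T$, for all $t,p,\kappa,\rho$ simultaneously. The case $T=1$ follows from Lemma 5 and (3).

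For $T\ge2$ put $T_1=\lceil T/2\rceil$, $T_2=T-T_1$ and $s=t+T_1$. Split the profile accordingly as $p=(p^1,p^2)$.

*The second half.* Let $\kappa'=\min\{1,e^{\ell T_1}\kappa\}$. Since $\kappa'\le e^{\ell T_1}\kappa$, we have

$$
L_u(h';\kappa',2e^{-\ell T_2})\subseteq L_u(h';\kappa,2e^{-\ell T}),
$$

so $\Psi_u\le\rho$ on the left-hand set.

Take any history $h''$ and any $z\in L_s(h'';\mathsf R_{p^2}\kappa,2e^{-\ell T_1})$. Lemma 7 with $k=\ell T_1$ gives a profile $p'$ such that $z\in L_s(h'';\mathsf R_{p'}\kappa',1/d)$. Since $\ell\ge2$, it satisfies

$$
|p'|\le|p^2|+d(2\ell T_1+4T_2)\le|p^2|+2d\ell T.
$$

The induction hypothesis for the last $T_2$ stages now gives

$$
\Psi_s(h'',z)\le\rho':=\rho+\frac{4d}N\big(|p^2|+2d\ell T+\varphi(T_2)\big).
$$

The profile $p'$ depends on $(h'',z)$, but the number $\rho'$ does not.

*The first half.* We have $\mathsf R_p\kappa=\mathsf R_{p^1}(\mathsf R_{p^2}\kappa)$. Apply the induction hypothesis to the first $T_1$ stages, with the capacity $\mathsf R_{p^2}\kappa$ and the bound $\rho'$. It yields

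$$
\Psi_t(h,x)\le\rho+\frac{4d}N\big(|p|+\varphi(T_1)+\varphi(T_2)+2d\ell T\big).
$$

Finally, $\lceil\log_2T_i\rceil\le\lceil\log_2T\rceil-1$ for $i=1,2$, so $\varphi(T_1)+\varphi(T_2)+2d\ell T\le\varphi(T)$. ∎

**Proof of Theorem 1.** Put $k=d\ell+\ln(1/\beta)$ and $\alpha=2e^{-k}=2\beta(4d^3)^{-d}$. Let $L=L_1(\mathbb P,\alpha)$ be the first-stage depth region for the law $\mathbb P$ of the samples. This set is deterministic.

*All points of $L$ are reliable.* Let $\kappa_0$ be the probability measure on the one-point space $\Omega_{H+1}$. Then $\mathbb P=\mathsf R_0\kappa_0$ and $\min\{1,e^k\kappa_0\}=\kappa_0$. By Lemma 7, each $x\in L$ lies in $L_1(\mathsf R_p\kappa_0,1/d)$ for some profile with $|p|\le d(2k+4H)$. Proposition 8 with $\rho=0$ gives

$$
V(x)\le\frac{4d^2}N\Big(2k+\tfrac{13}2H+2\ell H\lceil\log_2H\rceil\Big)\le\frac{8d^2}N\big(k+\ell H\lceil\log_22H\rceil\big)\le\epsilon. \tag{6}
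$$

Here we used $2\ell\ge2\ln32>13/2$ and then (2).

*Part (i).* For real $\gamma<v_\epsilon$, the set $\{x\in\mathbb X_1:c^\top x\le\gamma\}$ misses $L$ by (6). Lemma 3 gives

$$
\mathbb P\{v(\hat{\mathcal T}^N)\le\gamma\}<d\alpha\le\beta .
$$

Letting $\gamma\uparrow v_\epsilon$ proves the first inequality. The second always holds.

*Part (ii).* Aggregating independent solutions by a deep point is an idea used in the Radon machine of Kamp, Boley, Missura and Gärtner (2017). There the individual solutions must be good with high probability. Here all of them may be bad, as Section 4 shows.

Let $r=d^2+1$, and let $z_1,\dots,z_r$ be the first-stage solutions. The centerpoint $\hat x$ lies in their convex hull, so $\hat x\in\mathbb X_1$ and $c^\top\hat x\le v(\mathrm{RO}_{H+1})$. By (6), it remains to bound the probability that $\hat x\notin L$. The set $L$ is nonempty, because a robustly feasible first-stage decision lies in $K_1$ for all samples.

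For a polytope $Z\subseteq\mathbb X$ disjoint from $L$, let $w$ be the shortest vector in $Z-L$. Put

$$
F(Z)=\Big\{y\in\mathbb X:\ w^\top y\ge\|w\|^2+\max_{x\in L}w^\top x\Big\}.
$$

This set contains $Z$ and misses $L$.

If $\hat x\notin L$, then some closed halfspace contains $\hat x$ and misses $L$. It contains at least $\lceil r/d\rceil=d+1$ of the solutions. So there is an index set $I$ with $|I|=d+1$ for which $Z_I=\operatorname{conv}\{z_i:i\in I\}$ misses $L$.

By Carathéodory's theorem, the shortest vector of $Z_I-L$ already lies in $Z_{I\setminus\{j\}}-L$ for some $j\in I$. Then

$$
z_j\in F(Z_I)=F(Z_{I\setminus\{j\}}).
$$

Fix $(I,j)$ and condition on all trees other than the $j$-th. If $Z_{I\setminus\{j\}}$ misses $L$, then $F(Z_{I\setminus\{j\}})$ is a fixed compact convex set that misses $L$. By Lemma 3, the set $K_1$ of tree $j$ meets it with probability less than $d\alpha$. Summing over $(I,j)$ gives

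$$
\mathbb P\{\hat x\notin L\}\le r\binom{r-1}{d}\,d\alpha\le\frac{2d(d^2+1)\,d^{2d}}{(4d^3)^d}\,\beta\le\beta,
$$

because $2d(d^2+1)\le(4d)^d$ for $d\ge2$. ∎

## 9. A lower bound for every sampling method

We construct a linear program that forces any policy to commit to one bit per stage in each block of six coordinates. Convexity always allows a mixture of the two values of a bit. A random rescaling, observed after the mixture is chosen, makes one of the two values dominate.

**Proof of Theorem 2.** Put $T=H-1$, $\nu=\lfloor n/6\rfloor$ and $J=2\nu T$. Define $\iota_T=1/2$ and, for $s=T,\dots,1$,

$$
\lambda_s=(4/\iota_s)^2,\qquad\iota_{s-1}=\iota_s/(16\lambda_s^J).
$$

Let $\pi(a)=(1,a,a^2)$, and let $Q_s$ be the convex cone generated by $\pi(0),\dots,\pi(2^s-1)$. For $b\in\{0,1\}$, let $M_b$ be the linear map with $M_b\pi(a)=\pi(2a+b)$ for all $a$.

*The program.* The decision $x_s$, $s\le H$, consists of $\nu$ blocks, and each block is a pair $(u_s^0,u_s^1)\in Q_{s-1}^2$. Unused coordinates and $x_{H+1}$ are zero.

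At the first stage we require $u_1^0+u_1^1=w_0:=\mu\,\pi(0)$, with the same $\mu\in[0,1]$ in all blocks. The objective is to minimize $-\mu$.

For $s\le T$, the parameter $\xi_s$ is uniform on $\{1,\dots,J\}$, and each block must satisfy

$$
u_{s+1}^0+u_{s+1}^1=w_s:=M_0u_s^0+\lambda_s^{\xi_s}M_1u_s^1 .
$$

Identify the integers $0\le a<2^T$ with their binary expansions in $\mathbb F_2^T$. The last parameter is either void, in which case it imposes nothing, or a triple $(i,g,b)\in\{1,\dots,\nu\}\times\mathbb F_2^T\times\mathbb F_2$. A triple requires, in block $i$, that

$$
w_T\in\operatorname{cone}\{\pi(a):\ \langle g,a\rangle=b\}, \tag{7}
$$

where $\operatorname{cone}\emptyset=\{0\}$. All constraints are polyhedral, and all feasible decisions lie in a sufficiently large box $\mathbb X$.

The last parameter is a triple with probability $5\epsilon$, and then $(i,g)$ is uniform. We use two kinds of laws for $b$, and in each case $\Xi_H$ is the support of the law.

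- Under $\mathbb P^\sigma$, where $\sigma=(\sigma_1,\dots,\sigma_\nu)\in(\mathbb F_2^T)^\nu$, we set $b=\langle g,\sigma_i\rangle$.
- Under $\mathbb P^\circ$, the bit $b$ is fair and independent of $(i,g)$.

*Under $\mathbb P^\sigma$ the robust value is $-1$.* Take $\mu=1$. At stage $s\le T$, block $i$ puts all of $w_{s-1}$ into the component indicated by the $s$-th leading bit of $\sigma_i$. Then $w_T$ is a multiple of $\pi(\sigma_i)$, and (7) always holds.

*Under $\mathbb P^\circ$ we have $v_\epsilon=0$.* The zero policy is feasible. We show that every policy with $\mu>0$ has violation probability greater than $\epsilon$.

Let $m$ and $q_a$ be the linear functionals with $m(\pi(a'))=1$ and $q_a(\pi(a'))=(a'-a)^2$. Call $w_s$ *concentrated* if $m(w_s)>0$ and $q_a(w_s)\le\iota_s\,m(w_s)$ for some integer $0\le a<2^s$. The vector $w_0$ is concentrated.

Suppose that $w_{s-1}$ is concentrated at $a$ and that the split $(u_s^0,u_s^1)$ is feasible. This split is chosen before $\xi_s$ is observed. Put

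$$
m_0=m(u_s^0),\qquad m_1=\lambda_s^{\xi_s}m(u_s^1).
$$

For all but at most one value of $\xi_s$, the smaller of these two numbers is at most $\lambda_s^{-1/2}$ times the larger. Suppose that this is the case, and let $m_b$ be the larger. For $u\in Q_{s-1}$, checking the generators gives

$$
q_{2a+b}(M_bu)=4q_a(u),\qquad q_{2a+b}(M_{1-b}u)\le8q_a(u)+2m(u).
$$

Since $m(w_s)=m_0+m_1\ge m(w_{s-1})$, we obtain

$$
q_{2a+b}(w_s)\le8\lambda_s^Jq_a(w_{s-1})+2m_{1-b}\le\big(8\lambda_s^J\iota_{s-1}+2\lambda_s^{-1/2}\big)m(w_s)=\iota_s\,m(w_s).
$$

So $w_s$ is concentrated.

An exceptional value of $\xi_s$ occurs in some block and stage with probability at most $\nu T/J=1/2$. Otherwise, either the policy violates one of the first $T$ constraints, or in every block $q_a(w_T)\le m(w_T)/2$ for some $a$, with $m(w_T)>0$.

On the cone generated by the $\pi(a')$ with $a'\ne a$, we have $q_a\ge m$. Hence (7) fails whenever $b\ne\langle g,a\rangle$, which happens with conditional probability $5\epsilon/2$. The total violation probability is at least $5\epsilon/4>\epsilon$.

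*The two cases are hard to distinguish.* Choose $\sigma$ uniformly at random. The void samples and the pairs $(i,g)$ have the same law in both cases. If the sampled vectors $g$ are linearly independent within each block, the bits $b$ are independent and fair in both cases.

Let $Y$ be the number of samples that fall in a given block. Each nonempty subset of them sums to zero with probability $2^{-T}$. So a linear dependence occurs in some block with probability at most

$$
\nu2^{-T}\,\mathbb E2^Y\le\nu2^{-T}e^{5\epsilon N/\nu}\le\nu2^{-T}e^{T/4}\le\nu e^{-T/3}\le\frac\nu n\le\frac16 .
$$

The two laws of the sample are therefore within total variation distance $1/6$. A correct output is at most $-1$ in the first case and at least $0$ in the second. The two error probabilities thus sum to at least $5/6$. Under $\mathbb P^\circ$ or under some $\mathbb P^\sigma$, the error probability is at least $5/12>2/5$. ∎

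## 10. The resulting sample sizes

Take four decision variables per stage and one budget coordinate, so that $n=5$. Let $\epsilon=0.1$ and $\beta=0.05$. For (1) to be at most $\beta$ at every stage, one needs $N_t\ge\bar N_{t-1}/\epsilon$, and hence $N_H\ge10^{2^{H-1}}$.

| $H$ | Last-stage size required by (1), at least | Size per stage sufficient for (2) |
|---|---|---|
| 2 | $10^2$ | $2.1\cdot10^5$ |
| 4 | $10^8$ | $3.6\cdot10^5$ |
| 8 | $10^{128}$ | $7.5\cdot10^5$ |
| 16 | $10^{32768}$ | $1.7\cdot10^6$ |

The two columns certify different properties of the same type of tree. The first concerns the sensitivity of its value to one more sample, which by Section 4 can require exponentially many samples. The second concerns the probability that a non-anticipative policy meets this value along an entire new path. We have not optimized the constants.

## 11. Conclusions

- For bounded convex programs with independently sampled stages, a number of sample paths almost linear in $H$ places the value of the tree between the chance-constrained value and the robust value, with high confidence.
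- The first-stage solution of a single tree can be unreliable. A centerpoint of $(n+1)^2+1$ independent solutions is reliable with high confidence and costs no more than the robust optimum.
- For fixed $n\ge6$ and $\beta<2/5$, large $H$ and $\epsilon\le1/5$, the number of paths needed for either task lies between constant multiples of $H/\epsilon$ and $H\log H/\epsilon$. We do not know whether the logarithm is needed, or whether $n^2$ can be replaced by $n$ in (2).
- The value and the first-stage decision are computed from the samples alone. The later decisions, given by (3), use the distributions $\mathbb P_t$. We do not show that they can be computed from the same number of samples.
- The results concern the number of samples, not the running time. The tree still has $N^H$ leaves.
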